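# Plant-Independent Sample Complexity of LQR with Unknown Packet Loss Rate: Nearly Matching Bounds for Typical Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many channel samples the linear quadratic regulator (LQR) needs when the plant is known but the Bernoulli packet loss rate is not. Existing bounds depend on the Riccati solution and can be arbitrarily large for plants of a fixed size. We give a bound that depends on the plant only through its dimensions. Consider any stabilizable plant with $n$ states and $m$ inputs, any positive definite weights, and subcritical loss rates in a fixed compact subinterval of $(0,1)$. Outside a plant-dependent set of rates of measure at most $\alpha$, the certainty-equivalence (CE) controller is mean-square stabilizing and within a factor $1+\eta$ of optimal, with probability at least $1-\beta$, after
$$O\big(m^6(2n+1)^{2m+2}\,\alpha^{-2}\eta^{-1}\log^2(2n/\alpha)\log(2/\beta)\big)$$
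samples. The exceptional set cannot be dropped in general. Conversely, for each fixed $m\ge2$, we construct plants that defeat any growing sample size $o(n^{2m-2})$ when the rate is uniform on an interval separated from the critical rate. The CE controller is then destabilizing with probability at least $1/2-o(1)$. Moreover, any learner that returns a static gain comes within a prescribed factor of optimal, for all initial states, with probability only $o(1)$. The worst-case sample complexity at typical rates is therefore $n^{2m+O(1)}$ for fixed $m$, and it is not polynomial in $n$ if $m$ may grow.

**Index Terms.** LQR, packet loss, certainty equivalence, modified Riccati equation, sample complexity, minimax lower bound.

## I. INTRODUCTION

Packet loss is a basic limitation of networked control. Under Bernoulli losses, optimal estimation and control are governed by a modified Riccati equation that is solvable only below a critical loss rate [2]–[4]. The optimal gain depends on the loss rate, which in practice has to be measured.

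Several works study how much measurement is enough. Gatsis and Pappas [5] verify the stability of a given loop with a number of samples that is inverse-square in its stability margin. Singh and Kumar [6] prove regret bounds with problem-dependent constants. The closest work is that of Zhang, Xu, Mo and Wang [1]. They ask which estimation errors the CE controller tolerates, how many samples make it stabilizing, and how much cost it loses. Their general sample bound involves the fourth power of the Riccati solution, and they give no lower bound.

For unknown dynamics, the CE optimality gap is quadratic in the estimation error, with plant-dependent constants [7]. Instance-dependent lower bounds are also available [8]. In that setting no finite sample size works for all controllable plants of a given dimension [9].

These results leave open whether learning a channel becomes arbitrarily hard as the plant becomes ill-conditioned. We show that it can, but only on a small set of loss rates, and we determine the difficulty at the remaining rates up to a factor of about $n^4$ for fixed $m$. All results concern subcritical rates in a fixed interval $[a,1-a]$. The contributions are as follows.

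1. We give a condition, checkable from the estimate alone, under which the CE controller is stabilizing and has a quadratic relative optimality gap. Its constants depend only on $a$ (Theorems 1 and 5).
2. For every plant, this condition holds at scale $n^{-m-1}$, up to a logarithm and factors depending on $m$, $a$ and $\alpha$, outside a set of rates of measure $\alpha$ (Theorem 2). This gives the sample bound in the abstract (Theorems 3 and 6). No norm, conditioning, controllability margin or distance to the critical rate enters.
3. For fixed $m\ge2$ and large $n$, order $n^{2m-2}$ samples are necessary in the worst case. This holds for the CE controller to be stabilizing, and for any learner of a static gain to be near-optimal for all initial states (Theorems 4 and 6).

Some tools are borrowed. Theorem 1 uses the mean–variance view of a lossy channel [10] and the gain margin argument for LQR [11]. The lower bound encodes a parametric network flow with many breakpoints, a phenomenon going back to Zadeh [12]. It transfers this flow to an analytic problem by a limit of exponents, in the spirit of [13], and the rank condition in the transfer resembles that of Barthe [14]. The particular network and the counting argument behind Theorem 2 are, to our knowledge, new.

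Section II formulates the problem. Sections III, IV and V treat stability, sample complexity and performance. Section VI concludes, and the appendices construct the hard plants.

*Notation:* Matrix inequalities are in the semidefinite order, $\|\cdot\|$ is the spectral norm, and $\rho(\cdot)$ is the spectral radius. The Lebesgue measure of a set $\mathcal E$ is $|\mathcal E|$, and $\mathcal P$ denotes probability. The positive constants $c,C$ depend only on $a$ and may change from line to line.

## II. PRELIMINARIES

### A. Problem Formulation

Consider
$$x_{t+1}=Ax_t+\lambda_tBu_t,\qquad J=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+\lambda_tu_t^\top Ru_t\big),\tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $(A,B)$ is stabilizable and $Q,R>0$. We call $(A,B,Q,R)$ a *plant*. The $\lambda_t\in\{0,1\}$ are i.i.d. with $\mathcal P\{\lambda_t=0\}=q$. A gain is *stabilizing at $q$* if $u_t=Kx_t$ gives $\mathbb E\|x_t\|^2\to0$ for every $x_0$.

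We use the following standard facts [2]–[4], [1, Lemmas 1 and 4]. There is a critical rate $q_c\in(0,1]$ such that a stabilizing gain exists at $q<1$ exactly when $q<q_c$. In that case
$$P=Q+A^\top PA-(1-q)A^\top PBW^{-1}B^\top PA,\qquad W=R+B^\top PB,\tag{2}$$
has a unique solution $P(q)>0$. The gain $K(q)=-W(q)^{-1}B^\top P(q)A$ is stabilizing and optimal, with cost $x_0^\top P(q)x_0$. The map $P(\cdot)$ is continuous and nondecreasing. If $q_c<1$, it is unbounded near $q_c$, since a finite limit would give a stabilizing gain at $q_c$.

Put $F=A+BK$. The gain $K$ is stabilizing exactly when $\rho(qA\otimes A+(1-q)F\otimes F)<1$. Its cost matrix $P_K(q)$ then solves
$$X=Q+(1-q)K^\top RK+qA^\top XA+(1-q)F^\top XF.\tag{3}$$
If some $X\ge0$ satisfies (3) with "$\ge$", then $K$ is stabilizing and $P_K(q)\le X$.

**Definition 1.** A gain $K$ is *$\Gamma$-optimal at $q$* if it is stabilizing and $P_K(q)\le\Gamma P(q)$. Thus its cost is within a factor $\Gamma$ of optimal for every initial state.

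The plant is known and $q$ is not. Let $\hat q$ be the fraction of losses in $N$ independent channel samples. When $\hat q<q_c$, the CE controller is $\hat K=K(\hat q)$.

**Assumption 1.** A number $a\in(0,1/4]$ is fixed, and the true rate lies in $\mathcal Q=[a,1-a]\cap(0,q_c)$.

**Lemma 1.** For $0<q<q_c$,
$$Q\le P,\quad A^\top PA\le P/q,\quad BW^{-1}B^\top\le P^{-1},\quad AP^{-1}A^\top\le P^{-1}+\tfrac{1-q}{q}BW^{-1}B^\top .$$

*Proof.* Choose state and input coordinates in which $P=I$ and $W=I$. Then (2) reads
$$I=Q+A^\top\big(I-(1-q)BB^\top\big)A,\qquad I=R+B^\top B.\tag{4}$$
Hence $\|B\|\le1$, which gives the first three claims. Also $(I-(1-q)BB^\top)^{1/2}A$ is a contraction, so
$$AA^\top\le\big(I-(1-q)BB^\top\big)^{-1}\le I+\tfrac{1-q}qBB^\top.\qquad\blacksquare$$

### B. Motivating Example

A plant-independent sample size cannot work at every rate, even far from $q_c$.

**Example 1.** Let $A=\operatorname{diag}(1.1,1.2)$, $B=\begin{bmatrix}0&1\\ \varepsilon&1\end{bmatrix}$ and $Q=R=I$. The critical rates for invertible and rank-one input matrices are known [4]. They give $q_c=1.2^{-2}\approx0.694$ for every $\varepsilon>0$, while the second column of $B$ alone has critical rate $q_0=1.32^{-2}\approx0.574$.

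For $\hat q<q_0$, the matrices $P(\hat q)$ and $\hat K$ therefore stay bounded as $\varepsilon\to0$. Suppose $\hat K$ were stabilizing at some $q>q_0$ along a sequence $\varepsilon\to0$. A limit of these gains, multiplied by any $\theta<1$, would stabilize $\theta A$ through the second column alone. This forces $q\le q_0$, a contradiction.

So, given $N$, we can take $q$ just above $q_0$ and $\varepsilon$ small, and then $\hat K$ is destabilizing whenever $\hat q<q_0$. For large $N$ this event has probability close to $1/2$.

At $q_0$ the controller must bring in a weak actuator, and $P$ jumps to order $\varepsilon^{-2}$ (Lemma 6 with $y=(0,1)$). The general bound of [1, Theorem 6] is consequently of order $\varepsilon^{-8}$ throughout $(q_0,q_c)$. We will see that the real difficulty is confined to a small set of rates. The task is to bound the number of such jumps that a plant can have.

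## III. STABILITY ANALYSIS

### A. A Local Stability Threshold

The first result shows that only the relative growth of the $m\times m$ matrix $W$ matters.

**Theorem 1.** There is $c_0\in(0,1/2]$, depending only on $a$, with the following property. If $\hat q\in\mathcal Q$ and $0<\delta\le a$ satisfy
$$W(\hat q)\le2W(\hat q-\delta),\tag{5}$$
then $\hat K$ is stabilizing at every $q$ with $|q-\hat q|\le c_0\delta$.

*Proof. Step 1: a loss-free problem.* Put $\sigma(q)=q/(1-q)$ and $S(q)=R+\sigma(q)W(q)$. For $S>0$, let $\Pi(S)$ be the value matrix of the LQR problem for $x_{t+1}=Ax_t+Bv_t$ with weights $(Q,S)$. Since $S(q)+B^\top P(q)B=W(q)/(1-q)$, equation (2) says that $P(q)=\Pi(S(q))$. The corresponding loss-free optimal gain is $(1-q)K(q)$.

Hats denote values at $\hat q$. Choose input coordinates with $\hat S=I$, so that $cI\le\hat W\le CI$. Give square-summable loss-free trajectories $\xi=(x_t,v_t)$ the norm $\|\xi\|^2=\sum_t(x_t^\top Qx_t+\|v_t\|^2)$. Let $\xi_x$ be the optimal trajectory from $x$, with inputs $v_{x,t}$. Optimal trajectories are orthogonal to trajectories starting at zero, so
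$$\langle\xi,\xi_{x'}\rangle=x^\top\hat Px'\quad\text{for every trajectory }\xi\text{ starting at }x.\tag{6}$$
For symmetric $E$, define
$$x^\top\mathcal D(E)x=\sum_t v_{x,t}^\top Ev_{x,t},\qquad \mathcal T(E)=\hat\sigma B^\top\mathcal D(E)B .$$
Both maps are linear and order preserving, with $\mathcal D(I)\le\hat P$ and $\mathcal T(I)<I$. Hence $(\mathrm{id}-\mathcal T)^{-1}=\sum_k\mathcal T^k$ is order preserving. Put $Z=(\mathrm{id}-\mathcal T)^{-1}\hat W\ge0$.

*Step 2: a bound on $Z$.* Let $\Delta=I-S(\hat q-\delta)\le I$. Using $\xi_x$ as a trial trajectory gives $P(\hat q-\delta)\le\hat P-\mathcal D(\Delta)$. Since $\sigma'\ge1$, condition (5) gives
$$I-\Delta\le R+(\hat\sigma-\delta)W(\hat q-\delta)\le I-\mathcal T(\Delta)-\tfrac\delta2\hat W .$$
Thus $\Delta-\mathcal T(\Delta)\ge\frac\delta2\hat W$, and $Z\le(2/\delta)I$.

*Step 3: a Lyapunov matrix.* Write $\sigma=\sigma(q)$, $e=\sigma-\hat\sigma$ and $\zeta=|e|/\delta$. Then $|e|\le\zeta\le C|q-\hat q|/\delta$. For a constant $C_1$ to be chosen, set
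$$E_\pm=(e\pm C_1\zeta|e|)Z,\qquad\text{so that}\qquad E_\pm=\mathcal T(E_\pm)+(e\pm C_1\zeta|e|)\hat W.\tag{7}$$
We take $c_0$ small enough that $\zeta$ is small and $C_1\zeta\le1$. Then $\|E_\pm\|\le4\zeta$, and the constants $C$ below do not depend on $C_1$.

Let $\xi$ be the loss-free trajectory from $x$ under the gain $L=(1-q)\hat K$. Its input differs from the optimal feedback $(1-\hat q)\hat Kx_t$ by at most $|e|\|v_t\|$. Also $I+B^\top\hat PB\le CI$. Completing squares over a finite horizon gives
$$\sum_{t<T}\big(x_t^\top Qx_t+\|v_t\|^2\big)\le x^\top\hat Px+Ce^2\sum_{t<T}\|v_t\|^2 .$$
Hence $\|\xi\|^2\le(1+Ce^2)x^\top\hat Px$, and (6) gives $\|\xi-\xi_x\|^2\le Ce^2x^\top\hat Px$. The loss-free cost matrix $P_+$ of $L$ for the weights $(Q,I+E_+)$ therefore satisfies
$$P_+\le\hat P+\mathcal D(E_+)+C\zeta|e|\hat P.\tag{8}$$
By (7), for $C_1$ large enough,
$$R+\sigma(R+B^\top P_+B)\le I+e\hat W+\mathcal T(E_+)+C\zeta|e|I\le I+E_+ .$$
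Substitute this into $P_+=Q+L^\top(I+E_+)L+(A+BL)^\top P_+(A+BL)$. The result is
$$P_+\ge Q+(1-q)\hat K^\top R\hat K+q(1-q)\hat K^\top B^\top P_+B\hat K+(A+BL)^\top P_+(A+BL).$$
The right side equals that of (3) with $X=P_+$ and $K=\hat K$. So $\hat K$ is stabilizing, and $P_{\hat K}(q)\le P_+$. ∎

**Remark 1.** Condition (5) does not involve $q$. It can be checked from the data by solving (2) twice.

### B. A Threshold That Depends Only on the Dimensions

We now show that $W$ can grow quickly only on a small set. For $q_1\le q_2$ in $\mathcal Q$, let $\omega_j(q_1,q_2)$ be the $j$th largest eigenvalue of $W(q_1)^{-1}W(q_2)$, and put $\omega_{m+1}=1$. By the min–max principle, $\omega_j$ does not increase when the interval shrinks. The same holds for the eigenvalues of $P(q_1)^{-1}P(q_2)$.

Fix $0<\gamma\le c$ and put $\kappa=(\gamma/n)^{2n}$. Call $\mu\ge1$ a *gap* of $(q_1,q_2)$ if $P(q_1)^{-1}P(q_2)$ has no eigenvalue in $(\mu,\mu/\kappa]$. Let $V_\mu(q_1,q_2)$ be spanned by the eigenvectors with eigenvalues above $\mu$. The other eigenvectors span its orthogonal complement with respect to both $P(q_1)$ and $P(q_2)$.

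For a square matrix $X$ with eigenvalues $z_i$, put
$$\mathcal H(X)=\sum_i\log\max\{1,|z_i|^2\}.$$
Let $\mathcal H_\mu(q_1,q_2)$ be the value of $\mathcal H$ at the compression of $A$ to $V_\mu(q_1,q_2)$ along that complement.

The eigenvalues of two $k\times k$ matrices $X,Y$ can be matched within distance $4(\|X\|+\|Y\|)^{1-1/k}\|X-Y\|^{1/k}$ [15, Theorem VIII.1.5]. Hence, for $k\le n$,
$$\|X\|,\|Y\|\le C,\quad\|X-Y\|\le C\sqrt\kappa\quad\Longrightarrow\quad|\mathcal H(X)-\mathcal H(Y)|\le C\gamma.\tag{9}$$

**Lemma 2.** Let $q_1\le q_2\le q_3$ lie in $\mathcal Q$, and let $1\le j\le m$. Assume that each subscript $\mu$ or $\mu'$ below is a gap of the pair to which it is applied.

(a) If $\omega_j(q_1,q_2)>\mu/\kappa$, then $\mathcal H_\mu(q_1,q_2)\ge j\log(1/q_2)-C\gamma$.

(b) If $\omega_{j+1}(q_1,q_2)\le\mu$, then $\mathcal H_\mu(q_1,q_2)\le j\log(1/q_1)+C\gamma$. Also, $\mathcal H(A)\le m\log(1/q_1)$ always holds.

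(c) If $\mu'\ge\mu$, then $\mathcal H_{\mu'}(q_1,q_2)\le\mathcal H_\mu(q_1,q_3)+C\gamma$. Also, $\mathcal H_{\mu'}(q_1,q_2)\le\mathcal H(A)+C\gamma$.

(d) If $V_\mu(q_1,q_3)$ and $V_\mu(q_2,q_3)$ have equal dimension, then $|\mathcal H_\mu(q_1,q_3)-\mathcal H_\mu(q_2,q_3)|\le C\gamma$.

*Proof.* Whenever we normalize $P(q_i)=I$, Lemma 1 gives $\|A\|\le a^{-1/2}$. In (a) and (b), block 1 refers to $V_\mu(q_1,q_2)$ and block 2 to its complement.

(a) Normalize $P(q_2)=I$ and $W(q_2)=I$. Then $P(q_1)=\operatorname{diag}(D_1,D_2)$, with $D_1\le(\kappa/\mu)I$ and $D_2\ge I/\mu$. Lemma 1 at $q_1$ gives $Q_{11}\le\kappa I$ and $\|A_{21}\|^2\le\kappa/a$. The first diagonal block of (4) at $q_2$ then yields
$$A_{11}^\top\big(I-(1-q_2)B_1B_1^\top\big)A_{11}\ge(1-C\sqrt\kappa)I.\tag{10}$$
On some $j$-dimensional subspace of inputs, $u^\top W(q_1)u\le(\kappa/\mu)\|u\|^2$. A unit vector $u$ in it has $u^\top Ru\le\kappa$ and $\|B_2u\|^2\le\kappa$. By (4), $\|B_1u\|^2\ge1-2\kappa$. So $j\le n$, and the middle factor in (10) has determinant at most $(q_2+2\kappa)^j$. Taking determinants gives
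$$\mathcal H(A_{11})\ge\log|\det A_{11}|^2\ge j\log(1/q_2)-Cn\sqrt\kappa ,$$
and $n\sqrt\kappa\le\gamma$.

(b) Normalize $P(q_1)=I$ and $W(q_1)=I$. On some $(m-j)$-dimensional subspace of inputs,
$$(\mu/\kappa)\|B_1u\|^2\le u^\top W(q_2)u\le\mu\|u\|^2.$$
So at most $j$ singular values of $B_1$ exceed $\sqrt\kappa$, and none exceeds $1$. Lemma 1 gives $A_{11}A_{11}^\top\le I+\frac{1-q_1}{q_1}B_1B_1^\top$. By Weyl's inequality between products of eigenvalues and of singular values,
$$\mathcal H(A_{11})\le\log\det\big(I+\tfrac{1-q_1}{q_1}B_1B_1^\top\big)\le j\log(1/q_1)+n\kappa/a .$$
The same argument applied to $A$ and $B$ gives the second claim.

(c) Normalize $P(q_1)=I$, and put $V=V_{\mu'}(q_1,q_2)$ and $V'=V_\mu(q_1,q_3)$. A unit vector $v\in V$ satisfies
$$v^\top P(q_3)^{-1}v\le v^\top P(q_2)^{-1}v\le\kappa/\mu .$$
Since $P(q_3)^{-1}\ge I/\mu$ on $V'^\perp$, the vector $v$ is within $\sqrt\kappa$ of $V'$. Hence there is an orthogonal $O$ with $OV\subset V'$ and $\|O-I\|\le2\sqrt\kappa$.

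By Lemma 1 at $q_2$, the block of $A$ mapping $V^\perp$ into $V$ has norm at most $\sqrt{\kappa/a}$. Delete this block, conjugate by $O$, and compress to $V'$. The result is within $C\sqrt\kappa$ of the compression of $A$ to $V'$. It is block triangular, and one diagonal block is similar to the compression of $A$ to $V$. Now apply (9). For the second claim, take $V'=\mathbb R^n$.

(d) Normalize $P(q_3)=I$. A unit vector $v\in V_\mu(q_2,q_3)$ satisfies $v^\top P(q_1)v\le v^\top P(q_2)v\le\kappa/\mu$. So it is within $\sqrt\kappa$ of $V_\mu(q_1,q_3)$. As the dimensions agree, an orthogonal map within $2\sqrt\kappa$ of $I$ carries one space onto the other. Apply (9). ∎

The next lemma is the main step. If at most $j$ input directions grow much on an interval, then it splits into $O(n)$ pieces on which at most $j-1$ do.

**Lemma 3.** Let $[q_0,q_4]\subset\mathcal Q$, $1\le j\le m$, $\Omega\ge1$ and $\omega_{j+1}(q_0,q_4)\le\Omega$. Put $M_m=1$, and $M_j=2n+1$ for $j<m$. Then $[q_0,q_4]$ is covered, up to a set of measure $CM_j\gamma$, by at most $M_j$ closed subintervals on each of which $\omega_j\le\Omega\kappa^{-(3n+1)}$.

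*Proof.* Put $\mu_i=\Omega\kappa^{-i}$, and suppose first that $j<m$. For $q\in[q_0,q_4]$, define
$$\nu_i(q)=\dim V_{\mu_i}(q,q_4),\qquad \Phi(q)=\sum_{i=1}^{2n}\nu_i(q)\in[0,2n^2].$$
Each $\nu_i(q)$ is nonincreasing in $q$ and in $i$. So the level sets of $\lfloor\Phi/n\rfloor$ form at most $2n+1$ intervals.

Let $q_1<q_2<q_3$ lie in one level set, and suppose that $\omega_j(q_1,q_2)>\mu_{3n+1}$. We claim that $q_3-q_2\le C\gamma$.

At least $n$ of the numbers $\mu_0,\dots,\mu_{2n-1}$ are gaps of $(q_1,q_4)$. Since $\Phi(q_1)-\Phi(q_3)<n$, one such gap $\mu=\mu_i$ has $\nu_{i+1}(q_3)=\nu_{i+1}(q_1)$. Then
$$\nu_i(q_3)\le\nu_i(q_1)=\nu_{i+1}(q_1)=\nu_{i+1}(q_3)\le\nu_i(q_3).$$
Thus $\mu$ is also a gap of $(q_3,q_4)$, and the two spaces $V_\mu$ have equal dimension. Next, one of the $n+1$ numbers $\mu_{2n},\dots,\mu_{3n}$ is a gap $\mu'$ of $(q_1,q_2)$. Parts (a), (c), (d) and (b) of Lemma 2, in this order, give
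$$\begin{aligned}j\log(1/q_2)&\le\mathcal H_{\mu'}(q_1,q_2)+C\gamma\le\mathcal H_\mu(q_1,q_4)+C\gamma\\&\le\mathcal H_\mu(q_3,q_4)+C\gamma\le j\log(1/q_3)+C\gamma .\end{aligned}$$
This proves the claim. Removing a piece of length $C\gamma$ from each end of each level set leaves the required intervals.

For $j=m$ no subdivision is needed. The same claim holds on all of $[q_0,q_4]$, because
$$m\log(1/q_2)\le\mathcal H_{\mu'}(q_1,q_2)+C\gamma\le\mathcal H(A)+C\gamma\le m\log(1/q_3)+C\gamma.\qquad\blacksquare$$

**Theorem 2.** For $\alpha\in(0,1)$, let
$$\delta_*=\frac{c\,\alpha}{m^3(2n+1)^{m+1}\log(2n/\alpha)},\tag{11}$$
where $c$ is a sufficiently small constant depending only on $a$. Every plant with $n$ states and $m$ inputs has a set $\mathcal E$ with $|\mathcal E|\le\alpha$ and the following property. If $q\in\mathcal Q\setminus\mathcal E$ and $|\hat q-q|\le c_0\delta_*$, then $\hat q\in\mathcal Q$ and (5) holds with $\delta=\delta_*$. In particular, $\hat K$ exists and is stabilizing at $q$.

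*Proof.* Put $M=(2n+1)^{m-1}$ and $\gamma=c\alpha/M$. Start with the interval $[a,\min\{1-a,q_c-\alpha/4\}]$ and $\Omega=1$. If this interval is empty, take $\mathcal E=\mathcal Q$. Otherwise apply Lemma 3 for $j=m,m-1,\dots,1$, each time to all intervals produced by the previous step.

We obtain at most $M$ intervals, which cover $\mathcal Q$ up to measure $\alpha/4+CM\gamma\le\alpha/2$. On each of them $\omega_1\le\kappa^{-m(3n+1)}$. So the nondecreasing function $f=\log\det W$ increases there by at most
$$\Lambda=m^2(3n+1)\log(1/\kappa)\le Cm^3n^2\log(2n/\alpha).$$
For such an interval $[q_1,q_2]$ of length at least $3\delta$,
$$\int_{q_1+2\delta}^{q_2-\delta}\big(f(q+\delta)-f(q-2\delta)\big)\,dq\le3\delta\Lambda .$$
The integrand exceeds $\log2$ wherever $W(q+\delta)\le2W(q-2\delta)$ fails. Hence, outside a subset of measure $3\delta(1+\Lambda/\log2)$, every $q\in[q_1,q_2]$ satisfies this inequality and $[q-2\delta,q+\delta]\subset\mathcal Q$. This is trivially true for shorter intervals.

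For $\delta=\delta_*$, the discarded subsets have total measure at most $\alpha/2$. Let $\mathcal E$ consist of them and the uncovered part of $\mathcal Q$. For the remaining $q$ and $|\hat q-q|\le\delta$,
$$W(\hat q)\le W(q+\delta)\le2W(q-2\delta)\le2W(\hat q-\delta).$$
Theorem 1 completes the proof. ∎

## IV. SAMPLE COMPLEXITY ANALYSIS

### A. Upper Bound

**Theorem 3.** Let $\alpha,\beta\in(0,1)$, and let $\mathcal E$ be as in Theorem 2. For every $q\in\mathcal Q\setminus\mathcal E$, the CE controller exists and is stabilizing with probability at least $1-\beta$ whenever
$$N\ge C\,m^6(2n+1)^{2m+2}\,\alpha^{-2}\log^2(2n/\alpha)\log(2/\beta).$$

*Proof.* By Hoeffding's inequality, $|\hat q-q|\le\sqrt{\log(2/\beta)/(2N)}\le c_0\delta_*$ with probability at least $1-\beta$. Apply Theorem 2. ∎

**Remark 2.** The inequality $\hat q<q_c$, which is a premise in [1], is part of the conclusion here. The set $\mathcal E$ depends on the plant, but the bound on its measure does not.

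### B. Lower Bound

In the lower bounds, $c$ and $C$ are absolute constants. For integers $m\ge2$ and $d\ge16$, put
$$\mathcal I_m=\big[2^{-1},\,2^{-1+1/(4m)}\big],\qquad\tau=\frac{\log2}{2\,m!\,d^{m-1}} .$$
The next lemma, proved in Appendix B, provides plants that jump as in Example 1 on almost all of a grid of spacing about $\tau$.

**Lemma 4.** There are plants $(A,B_\varepsilon,I,I)$, $0<\varepsilon<1$, with $m$ inputs and at most $m^22^md$ states. The matrix $A$ is diagonal with entries in $(1,\sqrt2)$, and $B_\varepsilon$ has entries in $[0,1]$. There are also disjoint closed intervals $G_1<\dots<G_L$ in $[1/2,3/4]$, of length at most $\tau$ and independent of $\varepsilon$, with the following properties.

1. For small $\varepsilon$, $q_c>\max G_L\ge\max\mathcal I_m+c/m$.
2. If $q\in G_l$, $q'\in G_{l'}$ and $l<l'$, then $\rho(P(q)^{-1}P(q'))\to\infty$ as $\varepsilon\to0$.
3. Let $\mathcal G$ be the set of $q\in\mathcal I_m$ lying in some $G_l$, $l\ge2$, with $G_{l-1}\subset[q-2\tau,q]$. Then $|\mathcal I_m\setminus\mathcal G|\le C(m/d)|\mathcal I_m|$.

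A gain that is good before a jump is destabilizing after it, in the following sense.

**Lemma 5.** Fix $\Gamma\ge1$. For all small $\varepsilon$, the following holds for every $l$ and $K$. If $K$ is $\Gamma$-optimal at some $s\in[1/4,\max G_l]$, then the rates in $\bigcup_{l'>l}G_{l'}$ at which $K$ is stabilizing have measure at most $\tau$.

*Proof.* Otherwise there are counterexamples $(K_\varepsilon,s_\varepsilon)$ along a sequence $\varepsilon\to0$, with $l$ fixed. Normalize $P(s_\varepsilon)=I$. Since $I\le P_{K_\varepsilon}(s_\varepsilon)\le\Gamma I$, equation (3) shows that $A$, $A+B_\varepsilon K_\varepsilon$, $Q$ and $K_\varepsilon^\top RK_\varepsilon$ are bounded in these coordinates. Pass to a subsequence along which the first two converge, to $\bar A$ and $\bar F$. Put
$$\mathcal L(q)=q\bar A\otimes\bar A+(1-q)\bar F\otimes\bar F .$$

Let $q\in G_{l'}$ with $l'>l$. If $\rho(\mathcal L(q))<1$, then $P_{K_\varepsilon}(q)$ stays bounded in the normalized coordinates. Hence $P(q)$ is at most a fixed multiple of $P(s_\varepsilon)\le P(\max G_l)$, contradicting Lemma 4.

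If $\rho(\mathcal L(q))=1$, then $\det(I-\mathcal L(q))=0$, because the spectral radius of a map preserving the semidefinite cone is an eigenvalue. This polynomial in $q$ is nonzero at $q=1$, since $\bar A$ has the same eigenvalues as $A$.

Thus $\rho(\mathcal L(q))>1$ for all but finitely many such $q$. At each of these rates, $K_\varepsilon$ is eventually destabilizing. By bounded convergence, the measure in question tends to zero, a contradiction. ∎

**Theorem 4.** For all integers $m\ge2$ and $d\ge16$, there is a plant with $m$ inputs, at most $m^22^md$ states and $q_c\ge\max\mathcal I_m+c/m$ with the following property. If $q$ is uniform on $\mathcal I_m$, then for every $N\ge1$,
$$\mathcal P\{\hat q<q_c\text{ and }\hat K\text{ is not stabilizing at }q\}\ \ge\ \frac12-C\Big(\frac md+\frac1{\sqrt N}+\frac{\sqrt N}{d^{m-1}}\Big).$$

*Proof.* Take the plant of Lemma 4, with $\varepsilon$ small enough for Lemma 5 with $\Gamma=1$. Let $\boldsymbol\lambda\in\{0,1\}^N$ be the sample. Stirling's formula gives the standard bound $\sum_{\boldsymbol\lambda}\max_q\mathcal P_q(\boldsymbol\lambda)\le C\sqrt N$ [16]. So, for any sets of rates $\mathcal F_{\boldsymbol\lambda}$ of measure at most $2\tau$,
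$$\mathcal P\{q\in\mathcal F_{\boldsymbol\lambda}\}\le C\sqrt N\,\tau/|\mathcal I_m|\le C\sqrt N/d^{m-1}.\tag{12}$$
By Lemma 4 and the Berry–Esseen theorem, the event $\{q\in\mathcal G,\ 1/4\le\hat q\le q-2\tau\}$ has probability at least
$$1/2-C\big(m/d+N^{-1/2}+\tau\sqrt N\big).$$
On this event, let $l$ be the least index with $\max G_l\ge\hat q$. By the definition of $\mathcal G$, the rate $q$ lies in some $G_{l'}$ with $l'>l$. For each sample, Lemma 5 shows that $\hat K$ is stabilizing on a set of such rates of measure at most $\tau$. Subtracting (12) proves the theorem. ∎

## V. PERFORMANCE ANALYSIS

Overestimating the rate secures stability [1, Theorem 2], so a pessimistic learner can escape Theorem 4. This section shows that such a learner must give up near-optimality. We first bound the cost of the CE controller.

**Theorem 5.** Under the hypotheses of Theorem 1, with $c_0$ small enough and $|q-\hat q|\le c_0\delta$,
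$$P_{\hat K}(q)\le\Big(1+C\frac{(q-\hat q)^2}{\delta^2}\Big)P(q).$$

*Proof.* We keep the notation from the proof of Theorem 1 and bound $P(q)$ from below. Put $S_-=(I-E_-)^{-1}$. For all $v,v'$,
$$v^\top S_-v\ge2v^\top v'-v'^\top(I-E_-)v'.$$
Sum this, together with the analogous inequality for $Q$, along an arbitrary trajectory from $x$ and the trajectory $\xi_{x'}$. By (6),
$$x^\top\Pi(S_-)x\ge2x^\top\hat Px'-x'^\top\big(\hat P-\mathcal D(E_-)\big)x'.\tag{13}$$
Let $Y=R+\sigma(R+B^\top\Pi(S_-)B)$ and $Y_0=R+\sigma\hat W=I+e\hat W$. Taking $x=Bw$ and $x'=Bw'$ in (13), and using $w^\top Rw\ge2w^\top Rw'-w'^\top Rw'$, we obtain
$$w^\top Yw\ge2w^\top Y_0w'-w'^\top\big(Y_0-\tfrac{\sigma}{\hat\sigma}\mathcal T(E_-)\big)w'.$$
Choose $w=Y^{-1}Y_0w'$. By (7), after enlarging $C_1$ if necessary,
$$Y^{-1}\le Y_0^{-1}-\tfrac\sigma{\hat\sigma}Y_0^{-1}\mathcal T(E_-)Y_0^{-1}\le I-e\hat W-\mathcal T(E_-)+C\zeta|e|I\le I-E_- .$$
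Thus $S_-\le Y$.

Let $r$ be the least number with $S_-\le rS(q)$. If $r>1$, then $\Pi(S_-)\le rP(q)$, and so
$$S_-\le Y\le(1+\sigma)R+r\sigma B^\top P(q)B<rS(q),$$
contradicting minimality. Hence $S_-\le S(q)$. Taking $x'=x$ in (13) gives
$$P(q)\ge\Pi(S_-)\ge\hat P+\mathcal D(E_-)\ge(1-4\zeta)\hat P .$$
Finally, $\|E_+-E_-\|\le4C_1\zeta^2$. Together with (8), this yields
$$P_{\hat K}(q)-P(q)\le\mathcal D(E_+-E_-)+C\zeta^2\hat P\le C\zeta^2P(q).\qquad\blacksquare$$

A *learner* is any possibly randomized rule that knows the plant and maps the $N$ samples to a static gain.

**Theorem 6.**

1. Let $\alpha,\beta,\eta\in(0,1)$. For every plant and every $q\in\mathcal Q\setminus\mathcal E$, with $\mathcal E$ as in Theorem 2, the CE controller is $(1+\eta)$-optimal with probability at least $1-\beta$ whenever
$$N\ge C\,m^6(2n+1)^{2m+2}\,\alpha^{-2}\eta^{-1}\log^2(2n/\alpha)\log(2/\beta).$$
2. For all integers $m\ge2$, $d\ge16$ and every $\Gamma\ge1$, there is a plant with $m$ inputs, at most $m^22^md$ states and $q_c\ge\max\mathcal I_m+c/m$ with the following property. If $q$ is uniform on $\mathcal I_m$, then for every $N\ge1$, every learner returns a $\Gamma$-optimal gain with probability at most
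$$C\big(m/d+\sqrt N/d^{m-1}\big).$$

*Proof.* 1) Hoeffding's inequality gives $|\hat q-q|\le c\sqrt\eta\,\delta_*$ with probability at least $1-\beta$. Apply Theorems 2 and 5.

2) Take the plant of Lemma 4, with $\varepsilon$ small enough for Lemma 5. For a gain $K$, let $G_l$ be the first interval containing a rate at which $K$ is $\Gamma$-optimal, if there is one. That interval has length at most $\tau$, and Lemma 5 applies to the later ones. So $K$ is $\Gamma$-optimal on a subset of $\mathcal G$ of measure at most $2\tau$. Condition on the randomness of the learner, apply (12), and add $\mathcal P\{q\notin\mathcal G\}\le Cm/d$. ∎

**Remark 3.** Fix $m\ge2$, and take $\alpha=|\mathcal I_m|/10$ and $\beta=\eta=1/10$. Consider the smallest sample size at which some learner meets the guarantee of part 1 for all plants with at most $n$ states. Taking $d=\lfloor n/(m^22^m)\rfloor$ in part 2 shows that, for large $n$, this size lies between constant multiples of
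$$n^{2m-2}\qquad\text{and}\qquad n^{2m+2}\log^2n .$$
The constants depend on $m$ and $a$, and the CE controller attains the upper bound. If instead $m=\lfloor\frac12\log_2n\rfloor$, the same choice of $d$ shows that $n^{\Omega(\log n)}$ samples are necessary.

## VI. CONCLUSION

For subcritical loss rates bounded away from $0$ and $1$, and outside a set of small measure, ill-conditioning of the plant cannot make a Bernoulli channel arbitrarily hard to learn. For a fixed number $m$ of inputs, the worst-case sample complexity is $n^{2m+O(1)}$, and certainty equivalence attains it. The exact exponent remains open, since our bounds place it between $2m-2$ and $2m+2$. The lower bounds also require $n$ to be exponentially large in $m$ and concern static gains. Plants with $m$ comparable to $n$, and controllers that keep learning online, are natural next cases.

## APPENDIX A: THE SIZE OF THE RICCATI SOLUTION

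Label the inputs $0,\dots,m-1$. Give each state $i$ a *weight* $h_i>0$, and set
$$A=\operatorname{diag}(e^{h_i/2}),\qquad B_{ij}=\varepsilon^{\pi_{ij}},\qquad Q=R=I .$$
Here $\pi_{ij}\in[0,\infty]$, and no row of $B$ is zero.

A *price vector* is a vector $y\ge0$ with $y_0=0$. Put $\psi_i=\min_j(\pi_{ij}+y_j)$, and call the minimizing inputs *tight* for state $i$. Let $b_i\in\{0,1\}^{1\times m}$ indicate them.

Put $\ell=\log(1/q)$. Add a virtual state $*$, tight only at input $0$, with weight $h_*=m\ell-\sum_ih_i$. For a set $\mathcal S$ of states, write $h(\mathcal S)$ for its total weight and $\operatorname{rk}\mathcal S$ for the rank of its rows $b_i$. We call $y$ *balanced at $q$* if
$$h(\mathcal S)<\ell\operatorname{rk}\mathcal S\quad\text{for every nonempty proper subset }\mathcal S\text{ of }\{1,\dots,n,*\}.\tag{14}$$

**Lemma 6.** Suppose that $h_1,\dots,h_n$ are distinct and that $y$ is balanced at $q\in(0,1)$. Then, for small $\varepsilon$, we have $q<q_c$, and $P(q)$ lies between two positive multiples of $\operatorname{diag}(\varepsilon^{-2\psi_i})$. The multiples do not depend on $\varepsilon$.

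*Proof.* Use the coordinates $\varepsilon^{-\psi_i}x_i$ and $\varepsilon^{-y_j}u_j$. Then $A$ is unchanged, $Q$ and $R$ are diagonal and at most $I$, and $R_{00}=1$. The input matrix converges to the matrix $\bar B$ with rows $b_1,\dots,b_n$. Applying (14) to $\{*\}$ and to its complement shows that $\bar B$ has rank $m$. We must show that $P(q)$ exists and that $P(q)$ and $P(q)^{-1}$ stay bounded. Note that $(A,B)$ is controllable, and that every invariant subspace of $A$ is a coordinate subspace.

Suppose that existence or boundedness of $P(q)$ fails. Then along some sequence $\varepsilon\to0$ there are subcritical rates $q_\varepsilon\le q$ with $\|P(q_\varepsilon)\|\to\infty$. Let $P_0$ be a limit point of $P(q_\varepsilon)/\|P(q_\varepsilon)\|$. The right side of (2) is nondecreasing in the rate, and it is the minimum over $K$ of the right side of (3). So, for every $K$,
$$P_0\le qA^\top P_0A+(1-q)(A+\bar BK)^\top P_0(A+\bar BK).$$
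Taking $K=0$ shows that $\ker P_0$ is invariant under $A^{-1}$. Hence $P_0$ is positive definite on a nonempty set $\mathcal S$ of coordinates and zero elsewhere. Restrict to $\mathcal S$ and minimize over $K$ to get
$$P_0\le A^\top P_0^{1/2}\big(I-(1-q)H\big)P_0^{1/2}A,$$
where $H$ is an orthogonal projection of rank $\operatorname{rk}\mathcal S$. Taking determinants gives $1\le e^{h(\mathcal S)}q^{\operatorname{rk}\mathcal S}$, contradicting (14).

Suppose next that $\|P^{-1}\|\to\infty$ along a sequence. By Lemma 1 and the injectivity of $\bar B$, the pair $(P^{-1},W^{-1})/\|P^{-1}\|$ has a limit point $(X,Y)$. It satisfies $X\ne0$ and
$$\bar BY\bar B^\top\le X,\qquad AXA^\top\le X+\tfrac{1-q}q\bar BY\bar B^\top\le X/q .$$
So the range of $X$ is invariant under $A$, and it is spanned by a nonempty set $\mathcal S$ of coordinates. Let $\mathcal S^c$ be the complement of $\mathcal S$, including $*$.

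We have $b_iY=0$ for all $i\in\mathcal S^c$. For real states this follows from the first inequality. For $*$ it follows from $(W^{-1})_{00}\le1$. Hence $\operatorname{rank}Y\le m-\operatorname{rk}\mathcal S^c$. Taking determinants on $\mathcal S$ in the second inequality, and then using (14), gives the contradiction
$$h(\mathcal S)\le\ell\operatorname{rank}Y\le\ell(m-\operatorname{rk}\mathcal S^c)<m\ell-h(\mathcal S^c)=h(\mathcal S).\qquad\blacksquare$$

## APPENDIX B: PROOF OF LEMMA 4

We will establish (14) by distributing the weights among tight inputs so that each input receives exactly $\ell$. As $q$ increases, $\ell$ decreases, and weight must move toward input $0$. In the construction, the inputs take turns passing weight to an anchor. During the turn of one input, the others repeat the pattern on a finer scale with that input as their anchor.

Put $k=m-1$, $T=(\log2)/(2m)$ and $D=2k+2$. Write $q=e^s/2$ with $0<s<T$, so that $\ell=\log2-s$. Define scales
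$$\tau_1=\tau,\quad\tau_{i+1}=i\,d\,\tau_i,\qquad\theta_1=1,\quad\theta_{i+1}=dD\,\theta_i .$$
Then $\tau_{k+1}=T$. The multiples of $\tau$ cut $(0,T)$ into open *cells*.

*Step 1: prices and flows.* For $s$ in a cell, set $s_{k+1}=s$, $u_{k+1}=0$ and $U_k=\{1,\dots,k\}$. For $i=k,\dots,1$, write
$$s_{i+1}=M_i\tau_i+s_i,\qquad M_i=i\,r_i+\#\{w\in U_i:w<u_i\},\qquad U_{i-1}=U_i\setminus\{u_i\},$$
with $M_i$ an integer, $0<s_i<\tau_i$, $r_i\in\{0,\dots,d-1\}$ and $u_i\in U_i$. The pairs $(r_i,u_i)$ identify the cell. Call the cell *regular* if $3\le r_i\le d-4$ for all $i$.

For $w\in U_i$, put
$$N_i(w)=r_i+\mathbf 1[w<u_i],\qquad z_i(w)=D(r_i+\tfrac12)+u_i-u_{i+1}-\mathbf 1[w<u_i].$$
Then $\sum_{w\in U_i}N_i(w)=M_i$ and $1\le z_i(w)\le dD-1$. The prices are
$$y_0=0,\qquad y_w=\sum_{i:\,w\in U_i}\theta_iz_i(w).$$
The levels below $i$ contribute less than $\theta_i$ to $y_w$.

Define an antisymmetric flow $g$ by adding the following contributions for each level $i$:

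- a flow $\tau_i(N_i(w')-N_i(w))$ from $w$ to $w'$, for each pair in $U_i$;
- a flow $i\tau_iN_i(w)+i\,s_i\mathbf 1[w=u_i]$ from each $w\in U_i$ to $u_{i+1}$.

At level $i$, the net outflow of $w\in U_i$ is $\tau_iM_i+i\,s_i\mathbf 1[w=u_i]$, and the inflow of $u_{i+1}$ is $i\,s_{i+1}$. So the total net outflow of $u_l$, for $1\le l\le k$, is
$$\sum_{i\ge l}\tau_iM_i+l\,s_l-(l-1)s_l=s .\tag{15}$$

*Step 2: the plant.* For each pair of inputs $u>v$ we list a set of *steps*, independent of the cell. A step is indexed by:

- a level $i$, where $i=k$ if $v=0$, and $1\le i<k$ otherwise;
- bits $\chi_j\in\{0,1\}$ for $i+2\le j\le k$;
- an integer $r$ with $2\le r\le d-3$.

Its *position* and its *range* are, respectively,
$$\sum_j\chi_j\theta_j+\theta_i\big(D(r+\tfrac12)+u-v\big)\qquad\text{and}\qquad\sum_j\chi_j\tau_j+\frac{\tau_{i+1}}d\,[r,r+1].$$

These are expansions in the scales $\theta_j$ and $\tau_j$. In both, the digits are the bits, followed at place $i+1$ by a digit in $[r/d,(r+1)/d]\subset[2/d,1-2/d]$. Take two steps with different $(i,\chi)$. At the highest place where they differ, their digits differ by at least $2/d$, in the same direction in both expansions. All lower places together contribute less than $2/d$ of the scale at that place. So positions and ranges order the steps in the same way, and steps with the same $(i,\chi)$ are consecutive.

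Let $\pi_1<\pi_2<\cdots$ be the positions. Let $f_1<f_2<\cdots$ be the upper ends of the ranges, and put $f_0=0$. For step $\nu$, create a *shared* state of weight $f_\nu-f_{\nu-1}$, with exponent $0$ at input $u$, exponent $\pi_\nu$ at input $v$, and $\infty$ elsewhere.

Let $H_u$ be the total weight created for the pairs $(u,v)$ with $v<u$. Then
$$\sum_uH_u\le kT+k(k-1)\tau_k\le2kT<\log2-T<\ell.\tag{16}$$
For each $u\ge1$, add a *private* state of weight $\log2-H_u$, with exponent $0$ at $u$ and $\infty$ elsewhere. There are at most $m^22^md$ states in total, and all weights lie in $(0,\log2)$. The virtual state has weight $h_*=\ell-ks>0$.

*Step 3: the flow is compatible with the prices.* Fix $s$ in a regular cell and a pair $u>v$. Write $\{u,v\}=\{w,u_{i+1}\}$ with $w\in U_i$. We claim that, for some $\nu$,
$$\begin{cases}y_u-y_v=\pi_\nu\ \text{ and }\ f_{\nu-1}<g(u,v)<f_\nu,&\text{if }w=u_i,\\ \pi_\nu<y_u-y_v<\pi_{\nu+1}\ \text{ and }\ g(u,v)=f_\nu,&\text{if }w\ne u_i.\end{cases}\tag{17}$$

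Let $Y$ be the contribution of the levels up to $i$ to $y_w$. Let $F$ be the level-$i$ flow from $w$ to $u_{i+1}$. Put $\varrho_r=\theta_i(D(r+\frac12)+w-u_{i+1})$.

If $w=u_i$, then $Y=\varrho_{r_i}$ and $F\in\frac{\tau_{i+1}}d(r_i,r_i+1)$. If $w\ne u_i$, then
$$Y-\varrho_{r_i}=\theta_i\big(u_i-w-\mathbf 1[w<u_i]+\vartheta\big)\quad\text{for some }0<\vartheta<1 .$$
In that case $\varrho_{N_i(w)-1}<Y<\varrho_{N_i(w)}$ and $F=\frac{\tau_{i+1}}dN_i(w)$.

For $j\ge i+2$, set $\chi_j=N_j(v)-N_j(u)\in\{0,1\}$. Adding the contributions of all levels gives
$$\big(y_u-y_v,\ g(u,v)\big)=\sum_j\chi_j(\theta_j,\tau_j)+\begin{cases}(Y,F),&w=u,\\(\theta_{i+1}-Y,\ \tau_{i+1}-F),&w=v.\end{cases}$$
If $w=u$, this proves (17). If $w=v$, use also
$$\theta_{i+1}-\varrho_r=\theta_i\big(D(d-1-r+\tfrac12)+u-v\big).$$
Regularity ensures that all the steps involved are in the list.

*Step 4: the prices are balanced.* By (17), the shared states of the pair $(u,v)$ can assign weight $g(u,v)$ to $v$ and the rest to $u$, using only tight inputs. Assign each private state, and the virtual state, to its only tight input. By (15), input $u\ge1$ receives $(H_u-s)+(\log2-H_u)=\ell$. Input $0$ receives $ks+h_*=\ell$. Moreover, for every $i$, some state gives positive weight to both $u_i$ and $u_{i+1}$. These states connect all the inputs.

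Let $\mathcal S$ be a nonempty proper set of states. Form a graph on the inputs that are tight for some state in $\mathcal S$, joining two inputs if both are tight for the same state of $\mathcal S$. Weight and rank are additive over components. So it suffices to prove (14) for the states $\mathcal S'$ of one component $U$.

If every state in $\mathcal S'$ has two tight inputs, then all are shared states. By (16), $h(\mathcal S')<\ell\le\ell\operatorname{rk}\mathcal S'$.

Otherwise $\mathcal S'$ contains a row with a single nonzero entry, and so $\operatorname{rk}\mathcal S'=\#U$. All the weight of $\mathcal S'$ is assigned within $U$. Some state outside $\mathcal S'$ also gives positive weight to $U$. This follows from the connectivity above if $U$ omits an input, and from properness of $\mathcal S$ if it does not. Thus $h(\mathcal S')<\ell\,\#U$, which proves (14).

*Step 5: conclusion.* Shorten each regular cell to a closed interval by removing a fraction $1/d$ of its length, half at each end. Let $G_1<\dots<G_L$ be the corresponding intervals of rates. The finitely many inequalities (14) are strict on these compact sets. They therefore survive a small perturbation that makes the weights distinct. Lemma 6 now applies on every $G_l$.

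There is a regular cell with $r_k=d-4$, and on it $s\ge3T/4$. Since $\mathcal I_m$ corresponds to $0\le s\le T/2$, property 1 follows.

Take two different regular cells, and let $i$ be the highest level at which their pairs $(r_i,u_i)$ differ. The levels above $i$ contribute equally to their prices. Let $w$ and $r$ be the values of $u_i$ and $r_i$ in the first cell. The quantity $Y$ of Step 3 equals $\varrho_r$ in the first cell and does not in the second. So $y_w$ differs between the cells. The private state of $w$ has $\psi=y_w$. By Lemma 6 and the monotonicity of $P$, the corresponding diagonal entry of $P$ grows by an unbounded factor from the earlier cell to the later one. This is property 2.

Finally, the cells with $4\le r_i\le d-4$ for all $i$ fill at least a fraction $1-7k/d$ of $(0,T)$. Each is regular and is immediately preceded by a regular cell. Since $1/2\le dq/ds\le1$, property 3 follows. ∎
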